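# A Short Proof of Multiple Robustness and Efficiency for Off-policy Evaluation and Learning under Truncation by Death

Claude

*Autonomous unpublished manuscript*

## Abstract

Chu, Yang and Lu (2023) constructed an estimator of a policy's value among subjects who would survive under either treatment. Their main result is that this estimator is multiply robust and attains the semiparametric efficiency bound. We give a short, self-contained proof based on one identity, which writes the conditional bias in each treatment arm as a sum of two products. The products vanish when two of the three nuisance models are correct. They are quadratic along parametric submodels, and they are negligible under the usual rate conditions. These observations give robustness, the efficient influence function, and asymptotic efficiency, respectively. A two-sided inequality then gives the limit law for the estimated optimal value. No tangent-space decomposition, score calculation, or cube-root convergence rate is needed.

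## 1. Introduction

Treatment policies often have to be assessed from existing records. Off-policy evaluation (OPE) estimates the value of a given policy from such data, and off-policy learning (OPL) searches for the best policy in a class. In critical care, both tasks face the difficulty that an outcome such as quality of life does not exist for a patient who has died. Principal stratification (Frangakis & Rubin, 2002) resolves this by restricting attention to patients who would survive under either treatment.

Chu et al. (2023), hereafter CYL, developed OPE and OPL for this stratum while also allowing censoring. Their main result is the multiple robustness and efficiency of their estimator (their Theorem 4.2 and its nonparametric counterpart, Theorem 4.5). It rests on an identification formula and an efficient influence function (EIF) (Theorems 3.6 and 3.7), and it leads to a limit law for OPL (Theorem 5.3). Each of these results is proved there by a separate calculation.

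The closest earlier work is Jiang et al. (2022), who proved triple robustness for principal causal effects without censoring. They first derive the EIF and then split the bias of a numerator into three terms. Two of those terms vanish in the same circumstances as our two products, and our Lemma 3.8 is a compact version of their calculation. The residual form (4) of the estimating function appears in the multi-stage extension of Park et al. (2025). Zhang et al. (2026) give related conditional bias bounds.

The general principles we use are also known. Kennedy (2022) and Chen et al. (2026) explain how a second-order remainder or Neyman orthogonality yields an influence function. The fact that robustness implies orthogonality is discussed, for example, by Chernozhukov et al. (2022). Our treatment of the optimal value follows the approach of Shapiro (1991) and Luedtke & Chambaz (2017).

Our contribution is to arrange the theory so that a single calculation supports all of it. There are four savings.

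- First, the EIF is read off from the bias identity. This replaces CYL's five-part tangent-space decomposition and five lemmas on pathwise derivatives.
- Second, multiple robustness follows by inspecting two products, instead of evaluating four terms under each of three models. Parametric efficiency then follows from robustness, without computing any derivative.
- Third, the same two products replace the eight-term remainder for nonparametric nuisance estimates.
- Fourth, the OPL theorem follows from one two-sided inequality. It needs neither differentiability of the value nor a margin rate, and it extends to general Donsker policy classes.

We prove all five theorems with their conclusions unchanged, keep CYL's theorem numbers, and use none of their lemmas. Their proofs use some conditions that their statements leave implicit. Besides the usual regularity of parametric models, these concern joint ignorability, a lower bound on fitted denominators, error products across arms, and separation of the optimum. We state each where it is needed. Appendix B shows that omitting any of these four makes the corresponding theorem false.

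## 2. Preliminaries

### 2.1. Setup

A subject has covariates $X$, a treatment $A\in\{0,1\}$, a censoring indicator $C$, a survival indicator $S$, and, if alive, an outcome $Y$. The potential values are $C(a),S(a),Y(a)$, with $|Y(a)|\le L$, and $(C,S,Y)=(C(A),S(A),Y(A))$. We observe $n$ independent copies of
$$O=\{X,A,C,(1-C)S,(1-C)SY\}\sim P.$$
A product containing a zero indicator is zero even when $Y$ is undefined.

For $a=0,1$, the nuisance functions are
$$\begin{aligned}
\varphi_a(X)&=P(A=a\mid X), & K_a(X)&=P(C=0\mid A=a,X),\\
p_a(X)&=P(S=1\mid A=a,C=0,X), & \mu_a(X)&=\mathbb E[Y\mid A=a,C=0,S=1,X].
\end{aligned}$$
We usually omit the argument $X$, and we write
$$I_a=\mathbb I(A=a,C=0),\qquad e_a=\varphi_aK_a=\mathbb E[I_a\mid X],\qquad \bar p=\mathbb E[p_0(X)].$$

Let $\mathbb P_n$ be the empirical measure, $\mathbb G_n=\sqrt n(\mathbb P_n-P)$, and $\|\cdot\|$ the $L_2(P)$ norm. For a fitted function $\widehat g$, the integral $P\widehat g$ holds $\widehat g$ fixed. Outer probability is understood where needed.

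### 2.2. Problem Formulation

A policy $\pi$ assigns treatment 1 with probability $\pi(X)$. Put $\pi_1=\pi$ and $\pi_0=1-\pi$. The principal stratum is the pair $U=(S(1),S(0))$, written $11$, $10$, $01$ or $00$. The survivor value function is
$$V(\pi)=\mathbb E\Big[\sum_a\pi_aY(a)\,\Big|\,U=11\Big].$$
OPE concerns $V(\pi)$ for a fixed $\pi$. OPL concerns its maximum over a class $\Pi$.

### 2.3. Standard Tools

Besides the central limit theorem, we use three textbook facts.

**(T1)** Let $g_\theta(O)$ be continuous at $\theta^*$ and dominated by an integrable function on a neighborhood of $\theta^*$. If $\widehat\theta\to_p\theta^*$, then $\mathbb P_ng_{\widehat\theta}\to_pPg_{\theta^*}$ (Newey & McFadden, 1994, Lemma 4.3).

**(T2)** Let $\mathcal F_1,\dots,\mathcal F_k$ be uniformly bounded Donsker classes, and let $\Phi$ be Lipschitz on a box containing their ranges. Then $\{\Phi(g_1,\dots,g_k):g_j\in\mathcal F_j\}$ is Donsker (van der Vaart & Wellner, 1996, Theorem 2.10.6).

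**(T3)** If $\widehat g$ lies in a fixed Donsker class, then $\mathbb G_n\widehat g=O_p(1)$. If also $\|\widehat g-g\|\to_p0$ for some $g\in L_2(P)$, then $\mathbb G_n\widehat g=\mathbb G_ng+o_p(1)$ (van der Vaart, 1998, Lemma 19.24).

## 3. Identification, EIF, and Efficiency Bound

The following assumptions are made for $a=0,1$.

**Assumption 3.1.** (i) $A\perp\!\!\!\perp\{C(a),S(a)\}\mid X$; (ii) $A\perp\!\!\!\perp Y(a)\mid S(a)=1,C(a)=0,X$.

CYL print (ii) without the event $C(a)=0$, but apply it with that event in their Appendix A.1. Example B.1 shows that the printed version is insufficient.

**Assumption 3.2.** (i) $\mathbb E[S(a)\mid C(a)=0,X]=\mathbb E[S(a)\mid X]$; (ii) $\mathbb E[Y(a)\mid S(a)=1,C(a)=0,X]=\mathbb E[Y(a)\mid S(a)=1,X]$.

**Assumption 3.3.** $S(1)\ge S(0)$ almost surely.

**Assumption 3.4.** $\mathbb E[Y(1)\mid U=11,X]=\mathbb E[Y(1)\mid U=10,X]$.

**Assumption 3.5.** $\varphi_a$, $K_a$ and $p_a$ are positive.

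**Theorem 3.6.** *Under Assumptions 3.1–3.5, every policy satisfies*
$$V(\pi)=\frac1{\bar p}\,\mathbb E\Big[p_0\sum_a\pi_a\mu_a\Big]=\frac1{\bar p}\,\mathbb E\Big[p_0\sum_a\pi_a\frac{I_aSY}{e_ap_a}\Big].\tag{1}$$

From now on, (1) defines $V(\pi)$ as a functional of $P$. As in CYL, efficiency refers to the nonparametric model for $O$. Their estimating functions are
$$\psi_{S(a)}=p_a+\frac{I_a(S-p_a)}{e_a},\qquad \psi_{Y(a)S(a)}=\mu_ap_a+\frac{I_a(YS-\mu_ap_a)}{e_a},\tag{2}$$
$$\phi_\pi=\pi_1\Big[\mu_1\Big\{\psi_{S(0)}-\frac{p_0}{p_1}\psi_{S(1)}\Big\}+\frac{p_0}{p_1}\psi_{Y(1)S(1)}\Big]+\pi_0\,\psi_{Y(0)S(0)}.\tag{3}$$
We abbreviate $\psi_{S(0)}$ to $\psi$.

**Theorem 3.7.** *Under Assumptions 3.1–3.5, let*
$$\nu_\pi=\{\phi_\pi-V(\pi)\psi\}/\bar p,\qquad \Upsilon(\pi)=P\nu_\pi^2.$$
*The semiparametric efficiency bound for $V(\pi)$ is $\Upsilon(\pi)$. Whenever this bound is finite, the EIF is $\nu_\pi$.*

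By (2), $\psi_{Y(a)S(a)}-\mu_a\psi_{S(a)}=I_aS(Y-\mu_a)/e_a$. Hence the two arms of (3) have a common form:
$$\phi_\pi=\sum_a\pi_a\Big\{\mu_a\psi+\frac{p_0}{e_ap_a}I_aS(Y-\mu_a)\Big\}.\tag{4}$$
This is pure algebra. It therefore also holds for the functions $\tilde\phi_\pi,\tilde\psi$ built from arbitrary working nuisances $\tilde e_a>0$, $\tilde p_a>0$ and $\tilde\mu_a$. Conditioning on $X$ gives our main tool.

**Lemma 3.8.** *Suppose Assumption 3.5 holds, and define*
$$b=\Big(\frac{e_0}{\tilde e_0}-1\Big)(p_0-\tilde p_0),\qquad d_a=\tilde p_0\,\frac{e_ap_a}{\tilde e_a\tilde p_a}-p_0.$$
*If $\tilde\psi$ and $\tilde\phi_\pi$ are integrable, then $P\tilde\psi=\bar p+Pb$ and, for every constant $v$,*
$$P(\tilde\phi_\pi-v\tilde\psi)=\bar p\,\{V(\pi)-v\}+P\sum_a\pi_a\big\{(\tilde\mu_a-v)\,b+d_a\,(\mu_a-\tilde\mu_a)\big\}.\tag{5}$$

## 4. Multiply Robust OPE

Substituting fitted nuisance functions in (2) and (3) gives CYL's estimator $\widehat V^{\rm MR}(\pi)=\mathbb P_n\widehat\phi_\pi/\mathbb P_n\widehat\psi$. Its error is exactly
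$$\widehat V^{\rm MR}(\pi)-V(\pi)=\frac{\mathbb P_n\{\widehat\phi_\pi-V(\pi)\widehat\psi\}}{\mathbb P_n\widehat\psi}.\tag{6}$$
Write $Z_n(\pi)=\sqrt n\{\widehat V^{\rm MR}(\pi)-V(\pi)\}$.

Consider first the parametric working models $\varphi_a(x;\alpha)$, $K_a(x;\eta)$, $p_a(x;\gamma)$ and $\mu_a(x;\zeta)$. Let $\theta=(\alpha,\eta,\gamma,\zeta)$ and $\widehat\theta\to_p\theta^*$. Group the nuisances into three blocks: $e=(e_0,e_1)$, $p=(p_0,p_1)$ and $\mu=(\mu_0,\mu_1)$. A block is *correct* if its working model equals the truth at $\theta^*$.

**Assumption 4.1.** On a neighborhood of $\theta^*$:

(i) the working probabilities are positive, and $\phi_\pi(\theta)$ and $\psi(\theta)$ are continuous in $\theta$ and dominated by an integrable function;

(ii) $\phi_\pi(\theta)$ and $\psi(\theta)$ have continuous gradients dominated by an integrable function. In addition, $\widehat\theta-\theta^*=O_p(n^{-1/2})$ and $\Upsilon(\pi)<\infty$.

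This spells out the standard regularity behind the probability limits and the expansions (29)–(32) in CYL's proof. No uniform lower bound on the probabilities is imposed.

**Theorem 4.2.** *Suppose Assumptions 3.1–3.5 and 4.1(i) hold. If at least two of the blocks $e,p,\mu$ are correct, then $\widehat V^{\rm MR}(\pi)\to_pV(\pi)$. If all three are correct and Assumption 4.1(ii) holds, then*
$$Z_n(\pi)=\mathbb G_n\nu_\pi+o_p(1)\to_d\mathcal N(0,\Upsilon(\pi)).\tag{7}$$

*Remark 4.3.* Correct propensity and censoring models make $e$ correct. The first assertion therefore covers CYL's union model $\mathcal M_{\rm ps+cs+sp}\cup\mathcal M_{\rm ps+cs+om}\cup\mathcal M_{\rm sp+om}$. Display (7) says that the estimator has influence function $\nu_\pi$ and attains the efficiency bound.

Now allow nonparametric fits. Take fitted probabilities in $(0,1]$, put $\widehat e_a=\widehat\varphi_a\widehat K_a$, and write $\Delta g=\widehat g-g$.

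**Assumption 4.4.**

(i) $\widehat\varphi_a,\widehat K_a,\widehat p_1\ge c$ for a constant $c>0$, and $|\widehat\mu_a|\le L$.

(ii) $\widehat\varphi_a,\widehat K_a,\widehat p_a,\widehat\mu_a$ lie in a fixed Donsker class and converge in probability to the true functions at each $x$.

(iii) $\|\Delta g\|\,\|\Delta h\|=o_p(n^{-1/2})$ for the five pairs
$$(g,h)=(e_0,p_0),\ (e_0,\mu_0),\ (e_1,\mu_1),\ (p_1,\mu_1),\ (p_0,\mu_1).$$

CYL write "$>0$" in (i), but the constant in their bound (35) uses a uniform lower bound. In (iii) they require the rate for every pair of different nuisance types. We need only the five pairs listed, all of which occur in their remainder. Examples B.2 and B.3 show that neither the lower bound nor the cross-arm pair $(p_0,\mu_1)$ can be omitted.

**Theorem 4.5.** *Under Assumptions 3.1–3.5 and 4.4, (7) holds for every policy $\pi$.*

The proof works equally well for a policy chosen from the data. Theorem 4.5 is the case $\widehat\pi=\pi$ of the following statement.

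**Proposition 4.6.** *Under the same assumptions, let $\widehat\pi$ be a random member of a fixed Donsker class of policies. Then $Z_n(\widehat\pi)=O_p(1)$. If also $\|\widehat\pi-\pi\|\to_p0$ for a fixed policy $\pi$, then $Z_n(\widehat\pi)=\mathbb G_n\nu_\pi+o_p(1)$.*

## 5. From Robust OPE to OPL

Let $\pi^*$ maximize $V$ over $\Pi$, and let $\widehat\pi$ maximize $\widehat V^{\rm MR}$ over $\Pi$.

**Assumption 5.1.** $\Pi$ is Donsker, and every sequence $\pi^{(k)}\in\Pi$ with $V(\pi^{(k)})\to V(\pi^*)$ satisfies $\|\pi^{(k)}-\pi^*\|\to0$.

*Remark 5.2.* This assumption covers CYL's linear policies $\pi(x;\beta)=\mathbb I(\beta^T\tilde x>0)$, where $\tilde x=(1,x^T)^T$ and $\|\beta\|_2=1$. Half-spaces form a VC class, so they are Donsker.

The argmax theorem in CYL's proof requires $\beta^*$ to be a well-separated maximizer, meaning that $V(\beta_k)\to V(\beta^*)$ forces $\beta_k\to\beta^*$. Example B.4 shows that uniqueness alone is insufficient. Their margin condition implies $P(\tilde X^T\beta^*=0)=0$. Thus $\beta_k\to\beta^*$ gives $\pi(X;\beta_k)\to\pi(X;\beta^*)$ almost surely, and hence in $L_2(P)$.

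**Theorem 5.3.** *Under Assumptions 3.1–3.5, 4.4 and 5.1,*
$$\sqrt n\{\widehat V^{\rm MR}(\widehat\pi)-V(\pi^*)\}\to_d\mathcal N(0,\Upsilon(\pi^*)).$$

## 6. Conclusion and Future Direction

The efficiency bound, multiple robustness, and limit laws for the survivor value all follow from identity (5). The cube-root rate for $\widehat\beta$, which CYL use as an intermediate lemma, is not needed and is not reproved here. We also do not treat the extensions in their Appendices B and C. It would be useful to know whether a telescoping version of (5) shortens the multi-stage theory of Park et al. (2025) to the same extent.

## References

Chen, Y., Kennedy, E. H., and Balakrishnan, S. On the equivalence between Neyman orthogonality and pathwise differentiability. arXiv:2603.15817, 2026.

Chernozhukov, V., Escanciano, J. C., Ichimura, H., Newey, W. K., and Robins, J. M. Locally robust semiparametric estimation. *Econometrica*, 90(4):1501–1535, 2022.

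Chu, J., Yang, S., and Lu, W. Multiply robust off-policy evaluation and learning under truncation by death. In *International Conference on Machine Learning*, PMLR 202, 2023.

Frangakis, C. E. and Rubin, D. B. Principal stratification in causal inference. *Biometrics*, 58:21–29, 2002.

Jiang, Z., Yang, S., and Ding, P. Multiply robust estimation of causal effects under principal ignorability. *Journal of the Royal Statistical Society Series B*, 84(4):1423–1445, 2022.

Kennedy, E. H. Semiparametric doubly robust targeted double machine learning: a review. arXiv:2203.06469, 2022.

Luedtke, A. and Chambaz, A. Faster rates for policy learning. arXiv:1704.06431, 2017.

Newey, W. K. and McFadden, D. Large sample estimation and hypothesis testing. In *Handbook of Econometrics*, volume 4, pp. 2111–2245. Elsevier, 1994.

Park, S., Lu, W., and Yang, S. Evaluating and learning optimal dynamic treatment regimes under truncation by death. arXiv:2510.07501, 2025.

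Shapiro, A. Asymptotic analysis of stochastic programs. *Annals of Operations Research*, 30:169–186, 1991.

van der Vaart, A. W. *Asymptotic Statistics*. Cambridge University Press, 1998.

van der Vaart, A. W. and Wellner, J. A. *Weak Convergence and Empirical Processes*. Springer, 1996.

Zhang, R., Doss, C. R., and Huling, J. D. Estimation of heterogeneous principal effects under principal ignorability. arXiv:2603.08963, 2026.

## A. Technical Proofs

### A.1. Proof of Theorem 3.6

*Proof.* Write the definitions of $p_a$ and $\mu_a$ in terms of potential values. Assumption 3.1 removes the conditioning on $A=a$, and Assumption 3.2 then removes the conditioning on $C(a)=0$. This leaves
$$p_a=P\{S(a)=1\mid X\},\qquad \mu_a=\mathbb E[Y(a)\mid S(a)=1,X].$$
By Assumption 3.3, $\{S(0)=1\}=\{U=11\}$. The event $\{S(1)=1\}$ is the union of strata $11$ and $10$, on which $Y(1)$ has the same conditional mean by Assumption 3.4. Hence $p_0=P(U=11\mid X)$ and $\mu_a=\mathbb E[Y(a)\mid U=11,X]$ for both $a$.

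Bayes' rule now gives the first equality in (1). The second follows from $\mathbb E[I_aSY\mid X]=e_ap_a\mu_a$. ∎

### A.2. Proof of Lemma 3.8

*Proof.* The definitions of the true nuisance functions give
$$\mathbb E[\tilde\psi\mid X]=\tilde p_0+\frac{e_0}{\tilde e_0}(p_0-\tilde p_0)=p_0+b,$$
$$\mathbb E\Big[\frac{\tilde p_0}{\tilde e_a\tilde p_a}I_aS(Y-\tilde\mu_a)\,\Big|\,X\Big]=(p_0+d_a)(\mu_a-\tilde\mu_a).$$
By (4) and $\pi_0+\pi_1=1$,
$$\mathbb E[\tilde\phi_\pi-v\tilde\psi\mid X]=\sum_a\pi_a\big\{(\tilde\mu_a-v)(p_0+b)+(p_0+d_a)(\mu_a-\tilde\mu_a)\big\}.$$
The terms with the factor $p_0$ add up to $p_0\sum_a\pi_a(\mu_a-v)$, whose mean is $\bar p\{V(\pi)-v\}$ by (1). The remaining terms are those in (5). ∎

### A.3. Proof of Theorem 3.7

*Proof.* The functions $\psi$ and $\phi_\pi$ are integrable by (2) and (4), since $I_0/e_0$ and $I_aS/(e_ap_a)$ have mean one. Lemma 3.8 at the true nuisances gives $P\nu_\pi=0$.

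Let $h(O)$ be bounded with mean zero. The submodel $dP_t=(1+th)\,dP$ has score $h$. Such scores are dense in the nonparametric tangent space $L_2^0(P)$ of all mean-zero, square-integrable functions (van der Vaart, 1998, Section 25.3). For a bounded variable $W$ and a conditioning event $G$,
$$\mathbb E_t[W\mid G,X]=\frac{\mathbb E[(1+th)W\mid G,X]}{\mathbb E[1+th\mid G,X]}.$$
So passing from $P$ to $P_t$ multiplies $e_a$, $p_a$ and $\bar p$ by $1+O(t)$ and changes $\mu_a$ by $O(t)$, uniformly in $X$.

Apply Lemma 3.8 with $P_t$ as the true law, the nuisances of $P$ as the working nuisances, and $v=V(\pi)$. Then $b=O(t^2)$ and $d_a=O(t)$ uniformly, so both products in (5) are $O(t^2)$. Therefore
$$t\,\bar p\,P(\nu_\pi h)=P_t(\bar p\,\nu_\pi)=\bar p_t\{V_t(\pi)-V(\pi)\}+O(t^2).$$
Dividing by $t\bar p_t$ shows that $V_t(\pi)$ has derivative $P(\nu_\pi h)$ at zero.

If $\Upsilon(\pi)<\infty$, then $\nu_\pi$ is a gradient lying in the tangent space. It is thus the EIF, and its variance is the bound. Otherwise $h\mapsto P(\nu_\pi h)$ is unbounded in the $L_2(P)$ norm, so the Cramér–Rao bounds $\{P(\nu_\pi h)\}^2/Ph^2$ have supremum $\infty$. ∎

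### A.4. Proof of Theorem 4.2

*Proof.* Let $f_\theta=\phi_\pi(\theta)-V(\pi)\psi(\theta)$. In (5), the first product vanishes if $e$ or $p$ is correct. The second vanishes if $\mu$ is correct, or if $e$ and $p$ both are. Consequently,
$$Pf_\theta=0\ \text{ and }\ P\psi(\theta)=\bar p\quad\text{whenever two blocks equal the truth at }\theta.\tag{8}$$
By (T1) and (8) at $\theta^*$, the numerator of (6) tends to $0$ and its denominator tends to $\bar p>0$. This proves consistency.

Now suppose all three blocks are correct. Changing one coordinate of $\theta^*$ disturbs only one block. By (8), $Pf_\theta$ therefore vanishes near $\theta^*$ on every coordinate line through $\theta^*$. Differentiating under the integral gives $P\dot f_{\theta^*}=0$, where the dot denotes the gradient in $\theta$.

By the mean value theorem and (T1), for some $\bar\theta$ between $\widehat\theta$ and $\theta^*$,
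$$\mathbb P_nf_{\widehat\theta}-\mathbb P_nf_{\theta^*}=(\mathbb P_n\dot f_{\bar\theta})^T(\widehat\theta-\theta^*)=o_p(1)\,O_p(n^{-1/2}).$$
Since $f_{\theta^*}=\bar p\,\nu_\pi$, equation (6) and the central limit theorem give (7). ∎

### A.5. Proof of Theorem 4.5 and Proposition 4.6

*Proof.* Let $\widehat f=\widehat\phi_{\widehat\pi}-V(\widehat\pi)\widehat\psi$. Below, $\lesssim$ hides constants depending only on $c$ and $L$.

*Step 1: the bias.* Apply Lemma 3.8 to the fitted nuisances, the policy $\widehat\pi$, and $v=V(\widehat\pi)\in[-L,L]$. Here
$$d_0=p_0\Big(\frac{e_0}{\widehat e_0}-1\Big),\qquad d_1=\Delta p_0+\widehat p_0\Big(\frac{e_1p_1}{\widehat e_1\widehat p_1}-1\Big).$$
Assumption 4.4(i) therefore gives
$$|b|\lesssim|\Delta e_0||\Delta p_0|,\qquad |d_0|\lesssim|\Delta e_0|,\qquad |d_1|\lesssim|\Delta p_0|+|\Delta e_1|+|\Delta p_1|.$$
By the Cauchy–Schwarz inequality and Assumption 4.4(iii), $P\widehat f=o_p(n^{-1/2})$ and $P\widehat\psi\to_p\bar p$.

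*Step 2: the fluctuation.* By (2) and (4), $\widehat f$ and $\widehat\psi$ are fixed rational functions of the fitted nuisances, the policy $\widehat\pi$, the constant $V(\widehat\pi)$, and the variables $I_a,I_aS,I_aSY$. These arguments range over a compact box on which the denominators stay away from zero, because $\widehat p_0$ cancels in the $a=0$ term of (4). The rational functions are thus Lipschitz, and (T2) places $\widehat f$ and $\widehat\psi$ in fixed Donsker classes. By (T3) and Step 1, $\mathbb P_n\widehat\psi\to_p\bar p$, and (6) becomes
$$Z_n(\widehat\pi)=\mathbb G_n\widehat f/\bar p+o_p(1)=O_p(1).$$

Suppose also that $\|\widehat\pi-\pi\|\to_p0$. Then $V(\widehat\pi)\to_pV(\pi)$ by (1). Each fitted nuisance is bounded and converges pointwise in probability. Its limit therefore lies in the same box, and Fubini's theorem with bounded convergence gives $\|\Delta g\|\to_p0$. The Lipschitz property yields $\|\widehat f-\bar p\,\nu_\pi\|\to_p0$, so (T3) gives $Z_n(\widehat\pi)=\mathbb G_n\nu_\pi+o_p(1)$.

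This proves the proposition. Taking $\widehat\pi=\pi$ and applying the central limit theorem to the bounded function $\nu_\pi$ proves Theorem 4.5. ∎

### A.6. Proof of Theorem 5.3

*Proof.* Since $\widehat\pi$ maximizes $\widehat V^{\rm MR}$ and $\pi^*$ maximizes $V$,
$$Z_n(\pi^*)\le\sqrt n\{\widehat V^{\rm MR}(\widehat\pi)-V(\pi^*)\}=Z_n(\widehat\pi)-\sqrt n\{V(\pi^*)-V(\widehat\pi)\}\le Z_n(\widehat\pi).$$
Both ends are $O_p(1)$ by Proposition 4.6, so $V(\widehat\pi)\to_pV(\pi^*)$. Assumption 5.1 then gives $\|\widehat\pi-\pi^*\|\to_p0$. By Proposition 4.6 again, both ends equal $\mathbb G_n\nu_{\pi^*}+o_p(1)$. The central limit theorem completes the proof. ∎

## B. Counterexamples for the Implicit Conditions

These examples explain how we state the hypotheses. They play no part in the proofs.

Let $X,A,B,U,\epsilon$ be independent, where $A$ and $B$ are fair coins, $\epsilon$ is a fair sign, and $U$ is uniform on $\{11,10,00\}$. Put $C(0)=C(1)=B$. Then $e_a=1/4$, $p_0=1/3$ and $p_1=2/3$. In the first three examples, $X$ is uniform on $(0,1)$ and $\pi\equiv1$.

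**Example B.1 (joint ignorability).** Let $Y(a)=\mathbb I(A\ne B)$. This variable is independent of $A$ and of $B$ separately, so CYL's Assumptions 3.1–3.5 hold as printed. Yet $V(\pi)=1/2$, while the identification formula returns $\mu_1=1$.

**Example B.2 (fitted denominators).** Let $Y(a)=\epsilon$. Use the true nuisances, except that $\widehat K_1$ equals $n^{-2}$ at the first subject's covariate value. All fitted probabilities are positive, all $L_2$ errors are zero, and pointwise convergence holds. The $[0,1]$-valued functions equal to $1/2$ off a single point form a Donsker class. With probability $1/6$, however, the first subject contributes $\pm n$ to $\mathbb P_n\widehat\phi_\pi$. The estimator is therefore inconsistent.

**Example B.3 (products across arms).** Again let $Y(a)=\epsilon$, and put $\delta_n=n^{-1/8}/3$. Use the true nuisances except for $\widehat p_0=p_0+\delta_n$ and $\widehat\mu_1=\delta_n$. Every within-arm product of errors is zero, but (5) gives $P\widehat\phi_\pi=-\delta_n^2$. Hence $Z_n(\pi)\to_p-\infty$.

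**Example B.4 (separation of the optimum).** Let $X$ have mass $1/4$ at $0$ and density $1/4$ on $(-1,2)$. Put $Y(0)=0$ and $Y(1)=\tau(X)+\epsilon$, where $\tau(x)=-1/2$ for $x<0$, $\tau(0)=1/2$, and $\tau(x)=x-1$ for $x>0$. Use the true nuisances. Then
$$V\{\mathbb I(x>t)\}=\begin{cases}(1+t)/8,&-1\le t<0,\\ \{1-(t-1)^2\}/8,&0\le t\le2,\end{cases}$$
and all other linear policies have value at most zero. The unique optimal linear policy is $\pi^*=\mathbb I(x>1)$, and it satisfies CYL's smoothness and margin conditions.

The policy $\pi'=\mathbb I(x\ge0)$ is outside the class and also has value $1/8$. On any finite sample it agrees with a member of the class. Hence
$$\sqrt n\{\widehat V^{\rm MR}(\widehat\pi)-V(\pi^*)\}\ge\max\{Z_n(\pi^*),Z_n(\pi')\}.$$
The functions $\nu_{\pi^*}$ and $\nu_{\pi'}$ are linearly independent: both depend on $\epsilon$ when $X>1$, but only the second does when $0<X<1$. By Theorem 4.5, the right-hand side is positive with limiting probability greater than $1/2$. This rules out the limit $\mathcal N(0,\Upsilon(\pi^*))$.
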